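# Posterior Robustness over All Exchangeable Contaminations of a Nonparametric Hierarchical Prior, with the Exact Worst-Case Order for Normal Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Berger and Berliner expressed doubt about a prior $\pi_0$ through the class of priors $(1-\varepsilon)\pi_0+\varepsilon q$, and sought conclusions that hold throughout the class. We show that such conclusions exist in empirical Bayes problems when $\pi_0$ is a nonparametric hierarchical prior and $q$ ranges over *all* exchangeable distributions of the $p$ parameters.

For identifiable models with a compact parameter space, under regularity conditions, the posterior marginals merge on average, uniformly over the class.

For normal means with unit variance and true values in $[-R,R]$, where $\sqrt{\log p}\le R\le p^{1-\eta}$, we determine the order of the disagreement. With a Dirichlet process base prior and fixed $\varepsilon\in(0,1)$, the set of posterior mean vectors has, with high probability, squared diameter $O(R(\log p)^{5/2}(\log\log p)^2)$. It lies within the same squared distance of the nonparametric empirical Bayes estimate. No base prior gives a smaller order in the worst case, and without exchangeability the squared diameter is at least of order $p$. In the same setting we treat the Type-II maximum likelihood prior, the total posterior variance and the smallest robust credible ball.

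*AMS subject classifications.* Primary 62F35; Secondary 62C12, 62F15.

*Key words and phrases.* Robust Bayes, empirical Bayes, ε-contamination, finite exchangeability, type II maximum likelihood, permanents.

## 1. Introduction

### 1.1 The Problem

Berger and Berliner (1983) studied classes of priors

$$\Gamma=\{\pi=(1-\varepsilon)\pi_0+\varepsilon q:\ q\in\mathcal Q\}.\tag{1.1}$$

They wanted a class large enough to contain every plausible prior, and an inference that is essentially the same for all its members. These aims conflicted. Arbitrary contaminations were tractable, but could give very wide posterior ranges. They therefore turned mainly to the ML-II prior, the member of $\Gamma$ with the largest marginal likelihood, for which their argument was heuristic. With arbitrary contaminations its posterior variance can collapse to zero.

Their Section 4 considers the empirical Bayes situation, in which $X_i\sim f(x_i|\theta_i)$ independently, $i=1,\dots,p$, and $\pi_0$ is hierarchical. There they list three sources of doubt: the i.i.d. assumption on the $\theta_i$, the form of the first stage prior, and the second stage prior. Their only protection against the first two is an arbitrary contamination, which they regard as probably too crude.

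### 1.2 The Class of Priors

We admit all three doubts, and retain only the judgement that the labels $1,\dots,p$ carry no information. Unless otherwise stated,

$$\mathcal Q=\{\text{all distributions of }(\theta_1,\dots,\theta_p)\text{ invariant under permutations}\}.$$

No tail, shape or smoothness condition is imposed.

This class is much larger than the class of hierarchical priors. De Finetti's theorem does not apply to it, and the finite form of that theorem (Diaconis and Freedman (1980)) describes only a small fraction of the coordinates. Moreover, a posterior range is computed after $x$ is seen, so the extreme contaminations are tailored to the data. One available $q$, for example, says that $\theta$ is a random rearrangement of $x$ itself.

### 1.3 Results

Section 2 compares an exchangeable prior with i.i.d. priors, for any positive likelihood and every data set. It follows, under regularity conditions, that all members of $\Gamma$ eventually agree.

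Sections 3 and 4 concern $X\sim\mathcal N_p(\theta^0,I_p)$, with $\theta^0$ a fixed point of $[-R,R]^p$. The priors live on all of $\mathbb R^p$. Put

$$\ell=\log p,\qquad L=R\,\ell^{3/2},\qquad \Lambda=\ell(\log\ell)^2 .$$

Let $\hat m$ and $\hat\delta$ be the marginal likelihood and posterior mean under the nonparametric maximum likelihood i.i.d. prior of Kiefer and Wolfowitz (1956). For $\sqrt\ell\le R\le p$ we prove that, with high probability,

$$|\delta^\pi-\hat\delta|^2\le C\Lambda\Big(L+\log^+\frac{\hat m}{m(X|\pi)}\Big)\quad\text{simultaneously for all }\pi\in\mathcal Q.\tag{1.2}$$

Here $\delta^\pi$ is the posterior mean and $m(X|\pi)$ the marginal likelihood. The left side is a sum over all $p$ coordinates. Thus an exchangeable prior can disagree with empirical Bayes only to the extent that the data count against it.

Let $D$ be the Euclidean diameter of $\{\delta^\pi(X):\pi\in\Gamma\}$. Fix $\varepsilon,\eta\in(0,1)$ and let $\sqrt\ell\le R\le p^{1-\eta}$. The following hold with probability tending to one.

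(i) For a Dirichlet process base prior, $D^2\le C\Lambda L$ (Corollary 3.1).

(ii) For every base prior, $D^2\ge c\Lambda L$ at some $\theta^0$, even if only i.i.d. contaminations are allowed (Theorem 4.1).

(iii) If all contaminations are allowed, $D^2\ge\varepsilon^2p/4$ for every base prior and every $\theta^0$ (Theorem 4.2).

### 1.4 Relationship to Earlier Work

Posterior ranges over ε-contamination classes were found by Huber (1973) and Sivaganesan and Berger (1989), among others; Berger (1994) gives a review. Schervish and Seidenfeld (1990) study uniform merging of sets of opinions. In our problem a new parameter arrives with each observation, and the posterior of $\theta_i$ need not concentrate.

Robbins (1951) suggested that Bayes rules for suitable symmetric priors should behave like empirical Bayes rules. For a *given* hierarchical prior this was proved by Datta (1991) and, with rates, by Ignatiadis and Kankanala (2026). Jiang and Zhang (2009) treat i.i.d. priors that nearly maximize the likelihood, and Chen and Wu (2026) obtain sharper regret bounds. These results concern i.i.d. priors and their mixtures.

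Sampling with and without replacement from a given vector were compared by Hannan and Robbins (1955), Greenshtein and Ritov (2009), and Han and Niles-Weed (2024, 2026). Those comparisons average over data generated from that vector. We need one that holds for all vectors at the observed data. Anari, Charikar, Shiragur and Sidford (2021) give a pointwise approximation for permanents of low nonnegative rank, whereas Theorem 2.1 has no rank condition.

We know of no earlier bound on posterior ranges over all exchangeable contaminations. Borrowed techniques are credited where they are used.

### 1.5 Formulas and Notation

For a distribution $G$ of one coordinate, write $f_G=\int f(\cdot|\theta)G(d\theta)$. The posterior given one observation is $G(\cdot|x_i)$, the i.i.d. prior is $G^p$, and its posterior mean is $\delta^G$. Kullback–Leibler divergence is denoted by KL, and a unit mass at $u$ by $[u]$.

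For $t=(t_1,\dots,t_p)$, let $G_t$ be the empirical distribution of the $t_j$, and $q_t$ the law of a uniformly random rearrangement of $t$. Every exchangeable $\pi$ satisfies

$$\pi=\int q_t\,\pi(dt).\tag{1.3}$$

For $\pi$ as in (1.1),

$$\delta^\pi=\lambda\delta^{\pi_0}+(1-\lambda)\delta^q,\qquad \lambda=\frac{(1-\varepsilon)m(x|\pi_0)}{(1-\varepsilon)m(x|\pi_0)+\varepsilon m(x|q)}.\tag{1.4}$$

## 2. Analysis for General Likelihoods

### 2.1 A Conditional de Finetti Inequality

Let $f>0$ on $\mathcal X\times\Theta$, the space of one pair $(x_i,\theta_i)$. Partition this space into *cells* such that, for $(y,u)$ and $(y',u')$ in the same cell,

$$f(y|u)f(y'|u')\le e\,f(y|u')f(y'|u).\tag{2.1}$$

Let $K(x,\theta)$ be the number of cells occupied by the $p$ pairs $(x_i,\theta_i)$. The cells need not shrink as $p$ grows.

**Theorem 2.1.** *For $x\in\mathcal X^p$ and $t\in\Theta^p$, put $\kappa=\min\{p,\ e\,E^{q_t}[K(x,\theta)|x]\}$. Then*

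$$\log\frac{m(x|q_t)}{m(x|G_t^p)}+\sum_{i=1}^p \mathrm{KL}\big(q_t(\theta_i\in\cdot\,|x)\,\|\,G_t(\cdot|x_i)\big)\le\kappa\log\frac{ep}{\kappa}.\tag{2.2}$$

*Proof.* Put $A_{ij}=f(x_i|t_j)$, so that $m(x|q_t)=\operatorname{per}A/p!$. Under the posterior, $\theta_i=t_{\sigma(i)}$, where the permutation $\sigma$ has probability $\prod_iA_{i\sigma(i)}/\operatorname{per}A$. Define

$$P_{ij}=P(\sigma(i)=j),\qquad Q_{ij}=\frac{A_{ij}}{pf_{G_t}(x_i)},\qquad c_i=\sum_jP_{ij}^2 .$$

With $H$ denoting entropy, $\log\operatorname{per}A=\sum_{i,j}P_{ij}\log A_{ij}+H(\sigma)$.

We bound $H(\sigma)$ by revealing rows in random order, as in Radhakrishnan (1997) and Anari and Rezaei (2019). Let $U_1,\dots,U_p$ be independent uniform variables, independent of $\sigma$, and reveal the $\sigma(i)$ in decreasing order of $U_i$. When row $i$ is reached, the unused columns have $P_i$-mass

$$S_i=\sum_{i':\,U_{i'}\le U_i}P_{i\sigma(i')}.$$

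Compare the conditional law of $\sigma(i)$ with the law $P_{ij}/S_i$ on those columns. The chain rule and Gibbs' inequality give $H(\sigma)\le\sum_i\{H(P_i)+E\log S_i\}$. Since $E[S_i|U_i=u]=u+(1-u)c_i$, Jensen's inequality gives

$$E\log S_i\le\int_0^1\log\{u+(1-u)c_i\}\,du=-1+\frac{c_i\log(1/c_i)}{1-c_i}\le-1+c_i\log\frac e{c_i},$$

the middle expression being read as a limit if $c_i=1$. Now use $p!\ge(p/e)^p$ and concavity. With $\kappa_0=\sum_i c_i\le p$,

$$\log m(x|q_t)\le\sum_i\{\log f_{G_t}(x_i)-\mathrm{KL}(P_i\|Q_i)\}+\kappa_0\log(ep/\kappa_0).$$

Passing from $j$ to $t_j$ cannot increase KL, and the last term increases with $\kappa_0$. So it suffices to show that $\kappa_0\le eEK$.

Let $n_i(\sigma)$ be the number of rows $i'$, including $i$, whose pair $(x_{i'},t_{\sigma(i')})$ lies in the same cell as that of row $i$. Fix $i$ and $j$. To each $\sigma$ with $\sigma(i)=j$, and each of these $n_i(\sigma)$ rows $i'$, assign the permutation $\sigma'$ obtained by exchanging $\sigma(i)$ and $\sigma(i')$. The assignment is injective, because $i'=\sigma'^{-1}(j)$. By (2.1), $P(\sigma)\le eP(\sigma')$. Hence $E[n_i;\sigma(i)=j]\le e$, and the Cauchy–Schwarz inequality gives

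$$P_{ij}^2\le e\,E[1/n_i;\ \sigma(i)=j].$$

Sum over $i$ and $j$, and note that $\sum_i1/n_i=K$. ∎

*Comment.* When $\kappa$ is small, (2.2) says two things. The prior $q_t$ cannot fit much better than $G_t^p$. And if it fits nearly as well, it has nearly the same posterior marginals.

### 2.2 Robustness as π Ranges over Γ

**Theorem 2.2.** *Let $\Theta$ be a compact metric space, $\mathcal X$ a Polish space, and $f$ positive and continuous on $\mathcal X\times\Theta$. Let $X_1,X_2,\dots$ be i.i.d. with density $f_{G_0}$, where $G_0$ is the only distribution giving this marginal, and assume*

$$E\max_{u,u'}\log\{f(X_1|u)/f(X_1|u')\}<\infty .$$

*Let $\pi_0=\int G^p\,h_0(dG)$, where $G_0$ is in the weak support of the fixed second stage prior $h_0$. Fix $\varepsilon<1$. Then, for each continuous $\psi$, almost surely as $p\to\infty$,*

$$\sup_{\pi\in\Gamma}\ \frac1p\sum_{i=1}^p\Big|E^\pi[\psi(\theta_i)|X]-\int\psi(u)\,G_0(du|X_i)\Big|\to0 .$$

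*Proof.* Assume $|\psi|\le1$, and put $\psi_G(y)=\int\psi(u)G(du|y)$. The distributions on $\Theta$ form a weakly compact set. By the uniform law of large numbers, almost surely and uniformly in $G$,

$$\frac1p\log\frac{m(X|G^p)}{m(X|G_0^p)}\to-k(G),\qquad\frac1p\sum_i|\psi_G(X_i)-\psi_{G_0}(X_i)|\to d(G).$$

Here $k(G)=\mathrm{KL}(f_{G_0}\|f_G)$. Both $k$ and $d$ are continuous and vanish at $G_0$, and $k$ is positive elsewhere. In particular $m(X|\pi)\ge(1-\varepsilon)m(X|\pi_0)\ge e^{-o(p)}m(X|G_0^p)$ on $\Gamma$.

Take a compact $\mathcal X_1\subset\mathcal X$ of probability near one. Divide $\mathcal X_1\times\Theta$ into finitely many rectangles on which $\log f$ varies by at most $1/2$, and make every other point its own cell. Then $K$ is at most a constant plus $\#\{i:X_i\notin\mathcal X_1\}$. Letting $\mathcal X_1$ grow shows that the left side of (2.2) is at most $o(p)$, uniformly in $t$. If $S(t)$ denotes the sum in (2.2), then

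$$\log\{m(X|q_t)/m(X|G_0^p)\}\le-S(t)-p\,k(G_t)+o(p).$$

Let $\Delta(t)$ be the average in the theorem, computed for $q_t$. By Pinsker's inequality, $\Delta(t)\le\sqrt{2S(t)/p}+d(G_t)+o(1)$. So for each $\beta>0$ there is $c>0$ such that, for large $p$, $\Delta(t)>\beta$ implies $m(X|q_t)\le e^{-cp}m(X|G_0^p)$.

By (1.3), such $t$ have total posterior weight at most $e^{-cp+o(p)}$ under every $\pi\in\Gamma$. The supremum is therefore at most $\beta+o(1)$. ∎

## 3. The Normal Distribution

Now $f(x_i|\theta_i)=\phi(x_i-\theta_i)$, where $\phi$ is the standard normal density, and $\Theta=\mathbb R$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. We assume that $p$ exceeds an absolute constant.

### 3.1 Preliminaries and Notation

In this subsection $\sqrt\ell\le R\le2p$. Put

$$I=[-3R,3R],\qquad B=6\sqrt\ell,\qquad\rho=p^{-5},\qquad w_G=f_G+\rho,\qquad s_G=w_G'/w_G .$$

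Split the integrals for $f_G'(y)$ and $f_G''(y)$ at $|y-\theta|=B$. Since $\phi(B)\le p^{-18}$, we get $|f_G'|\le Bw_G$ and $f_G''\le B^2w_G$. Hence

$$|s_G|\le B,\qquad(\log w_G)''\le B^2 .\tag{3.1}$$

**Lemma 3.1.** *For all $t,y\in\mathbb R^p$,*

$$m(y|q_t)\le\exp\big(CL+3\ell\,\#\{i:|y_i|>4R\}\big)\prod_iw_{G_t}(y_i).$$

*Proof.* Unit squares satisfy (2.1), since the ratio of the two products there is $\exp\{(y-y')(u-u')\}$. At most $CRB$ squares meet the set $\{(y,u):|y|\le4R,\ |y-u|\le B\}$. So

$$K\le CRB+\#\{i:|y_i|>4R\}+\#\{i:|y_i-\theta_i|>B\}.$$

The right side of (2.2) is at most $3\ell\,EK$. Let $P_i$ and $Q_i$ be the two laws of $\theta_i$ in (2.2). The variational formula for KL gives

$$3\ell\,P_i(|y_i-\theta_i|>B)-\mathrm{KL}(P_i\|Q_i)\le\log\Big(1+\frac{p^3\phi(B)}{f_{G_t}(y_i)}\Big)\le\log\frac{w_{G_t}(y_i)}{f_{G_t}(y_i)} .$$

Substitute these bounds in (2.2). ∎

The next lemma is a standard moment matching bound (Ghosal and van der Vaart (2001), Zhang (2009)).

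**Lemma 3.2.** *There is a set $\mathcal G_R$ of at most $e^{CL}$ distributions, each with at most $CR\sqrt\ell$ atoms, all in $p^{-9}\mathbb Z\cap[-10R,10R]$, with the following property. For every $G$, some $G^*\in\mathcal G_R$ satisfies $|f_G-f_{G^*}|+|f_G'-f_{G^*}'|\le p^{-8}$ on $I$.*

*Proof.* Move the mass outside $[-9R,9R]$ to the endpoints. The error on $I$ is at most $CB\phi(B)$.

Cut $[-9R,9R]$ into at most $19R/\sqrt\ell$ intervals of length at most $\sqrt\ell$, and let $n=\lceil30\ell\rceil$. By Carathéodory's theorem, $G$ can be replaced on each interval by at most $n+1$ atoms with the same moments of orders $0,\dots,n-1$. Since $|\phi^{(k)}|\le k^{k/2}$, Taylor's theorem bounds the error by $C\ell^{n/2}(n+1)^{(n+1)/2}/n!\le p^{-9}$.

Finally, round the atoms to multiples of $p^{-9}$, and the weights to multiples of $p^{-11}$ that sum to one. There are at most $p^{CR\sqrt\ell}$ possible results. ∎

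We also need to compare scores with Hellinger distance, an idea of Jiang and Zhang (2009). Chen and Wu (2026) obtained a factor of the form $\Lambda$ for sub-Gaussian priors by polynomial approximation. Our contaminations have unrestricted tails, so we prove the version required.

**Lemma 3.3.** *For any $G$ and $F$, with $\mathcal H^2=\int(\sqrt{f_G}-\sqrt{f_F})^2$,*

$$\int\sqrt{w_Gw_F}\,(s_G-s_F)^2\le C\Lambda\mathcal H^2+p^{-2}.$$

*Proof.* Let $g=f_G-f_F$ and $W=w_G+w_F$. Then

$$s_G-s_F=(g'-s_Fg)/w_G=(g'-s_Gg)/w_F .\tag{3.2}$$

Using the form with the larger denominator, the integrand is at most $4(g'^2+B^2g^2)/W$. Also $\int g^2/W\le2\mathcal H^2$. It remains to bound $\int g'^2/W$.

Let $n=\lceil7\ell\rceil$, and let $k$ be the function with Fourier transform

$$\mu(\xi)=i\xi\{1-\tanh^{2n}(\xi/(2B))\}.$$

The transform of $g$ is bounded by $2e^{-\xi^2/2}$, and $\tanh^{2n}(\xi/(2B))\le4^{-n}\le p^{-9}$ for $|\xi|\le B$. By Plancherel's theorem, $\|g'-k*g\|_2^2\le Cp^{-18}$. Since $W\ge\rho$, this part contributes at most $Cp^{-13}$.

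On the strip $|\operatorname{Im}z|\le1/2$ we have $|\tanh z|\le1$ and $|1-\tanh^2z|\le Ce^{-2|\operatorname{Re}z|}$. So $\mu$ is analytic for $|\operatorname{Im}\xi|\le B$, and there

$$|\mu(\xi)|\le|\xi|\min\{2,\ Cn\,e^{-|\operatorname{Re}\xi|/B}\}\le CB\log n\le C\sqrt\Lambda .$$

Shifting the contour to $\operatorname{Im}\xi=\pm B$ and applying Plancherel's theorem gives

$$\|e^{\pm By}(k*h)\|_2\le C\sqrt\Lambda\,\|e^{\pm By}h\|_2$$

for compactly supported $h\in L^2$. Let $J_j=[j/B,(j+1)/B)$. Choosing the sign to be that of $i-j$, we obtain

$$\|1_{J_i}\,k*(g1_{J_j})\|_2\le C\sqrt\Lambda\,e^{-|i-j|}\,\|g1_{J_j}\|_2 .$$

By (3.1), $W^{-1/2}$ changes by a factor of at most $e^{(|i-j|+1)/2}$ between $J_i$ and $J_j$. Young's inequality for sequences now gives $\int(k*g)^2/W\le C\Lambda\int g^2/W$. ∎

### 3.2 The Basic Inequality

For the rest of Section 3, let $\sqrt\ell\le R\le p$, $\theta^0\in[-R,R]^p$ and $X\sim\mathcal N_p(\theta^0,I_p)$. Write $G_0=G_{\theta^0}$ and $m_0(x)=m(x|G_0^p)$. Abbreviate $f_{G_0},w_{G_0},s_{G_0}$ to $f_0,w_0,s_0$. The rule $\delta^{G_0}$, with coordinates $x_i+f_0'(x_i)/f_0(x_i)$, is the usual oracle of compound decision theory.

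**Theorem 3.1.** *There is a permutation invariant set $\mathcal E$ with $P(X\in\mathcal E)\ge1-3/p$ such that, for all $x\in\mathcal E$, all exchangeable priors $\pi$ on $\mathbb R^p$, all $v\in\mathbb R^p$ and all $|r|\le1/4$,*

$$m(x|\pi)\,E^\pi\big[e^{\langle v,\,\theta-\delta^{G_0}(x)\rangle}\,\big|\,x\big]\le m_0(x)\,e^{C(L+\Lambda|v|^2)},\tag{3.3}$$

$$m(x|\pi)\,E^\pi\big[e^{r(|\theta-x|^2-p)}\,\big|\,x\big]\le m_0(x)\,e^{CL+2pr^2}.\tag{3.4}$$

*Proof. Step 1: the set $\mathcal E$.* With probability at least $1-1/p$, all $|X_i-\theta_i^0|\le2\sqrt\ell$. In that case $x=X$ satisfies

$$x_i\in I\quad\text{and}\quad f_0(x_i)\ge p^{-3}/3\qquad\text{for all }i.\tag{3.5}$$

Let $\gamma=c/\Lambda$ with $c$ small. Consider the functions

$$Y(y)=1_I(y)\sqrt{w_G(y)/w_0(y)}\ \exp\{\gamma(s_G(y)-s_0(y))^2\},\qquad G\in\mathcal G_R,$$

$$Y(y)=1_I(y)\sqrt{2w_G(2y)/f_0(y)},\qquad G\in\mathcal G_{2R}.$$

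We claim that each satisfies $\int Yf_0\le1+1/p$. For the second kind, the Cauchy–Schwarz inequality gives the bound $(1+12R\rho)^{1/2}$.

For the first kind, the exponent is at most $4B^2\gamma\le1$, and $e^u\le1+2u$ on $[0,1]$. Let $\mathcal H$ be the Hellinger distance between $f_G$ and $f_0$. Then

$$\int_I\sqrt{w_Gw_0}\le1-\tfrac12\mathcal H^2+2\sqrt{6R\rho}+6R\rho .$$

By Lemma 3.3, $\int Yf_0\le1-\frac12\mathcal H^2+2\gamma C\Lambda\mathcal H^2+Cp^{-2}$. This proves the claim if $c$ is small enough.

Since $f_0$ is the average of the densities of the $X_i$, the arithmetic–geometric mean inequality gives $E\prod_iY(X_i)\le(1+1/p)^p\le e$. By Markov's inequality and Lemma 3.2, with probability at least $1-2/p$,

$$\prod_iY(X_i)\le e^{CL}\quad\text{for all these }Y.\tag{3.6}$$

Let $\mathcal E$ be the set on which (3.5) and (3.6) hold, and fix $x\in\mathcal E$.

*Step 2: proof of (3.3).* Write $s_G(x)$ for the vector with coordinates $s_G(x_i)$. For $G\in\mathcal G_R$, (3.6) gives

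$$\prod_iw_G(x_i)\le\exp\{CL-2\gamma|s_G(x)-s_0(x)|^2\}\prod_iw_0(x_i).\tag{3.7}$$

Replacing a general $G$ by $G^*$ changes $\log w_G$ on $I$ by at most $p^{-3}$. By (3.2), it changes $s_G$ by at most $(1+B)p^{-3}$. So (3.7) holds for every $G$.

The left side of (3.3) is linear in $\pi$, so by (1.3) we may take $\pi=q_t$. Put $G=G_t$. At most $|v|^2$ coordinates of $x+v$ exceed $4R$ in absolute value. Completing the square, and then using Lemma 3.1 and (3.1),

$$m(x|q_t)\,E^{q_t}[e^{\langle v,\theta-x\rangle}|x]=e^{|v|^2/2}m(x+v|q_t)\le e^{CL+C\ell|v|^2+\langle v,s_G(x)\rangle}\prod_iw_G(x_i).$$

Insert (3.7), and use

$$\langle v,s_G(x)-s_0(x)\rangle-2\gamma|s_G(x)-s_0(x)|^2\le|v|^2/(8\gamma).$$

Finally, (3.5) gives $\prod_iw_0(x_i)\le2m_0(x)$ and $|x+s_0(x)-\delta^{G_0}(x)|\le1$. This proves (3.3).

*Step 3: proof of (3.4).* Put $\sigma^2=(1-2r)^{-1}\ge2/3$, and let $m_\sigma(\cdot|\pi)$ be the marginal density when the errors have variance $\sigma^2$. The left side of (3.4) equals

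$$e^{-rp}\sigma^pm_\sigma(x|\pi)\le e^{2pr^2}m_\sigma(x|\pi).$$

Let $\pi'$ be the law of $2\theta+\sqrt{4\sigma^2-1}\,Z$, where $\theta\sim\pi$ and $Z$ is an independent standard normal vector. Then $\pi'$ is exchangeable, and $m_\sigma(x|\pi)=2^pm(2x|\pi')$. Apply (1.3) and Lemmas 3.1 and 3.2 with $2R$ in place of $R$, and then (3.6):

$$m_\sigma(x|\pi)\le e^{CL}\max_{G\in\mathcal G_{2R}}\prod_i2w_G(2x_i)\le e^{CL}m_0(x).\qquad∎$$

### 3.3 The Posterior Mean and Variance

Let $\hat G$ maximize $m(x|G^p)$. It exists (Lindsay (1983)), and we take it to depend only on the unordered data. Define

$$\hat m=m(x|\hat G^p),\qquad\hat\delta=\delta^{\hat G}(x),\qquad\hat V=p-|\hat\delta-x|^2,$$

$$T(\pi)=L+\log^+\frac{\hat m}{m(x|\pi)},\qquad\Psi(T)=\sqrt{p\Lambda T}+\Lambda T .$$

Let $V^\pi$ be the sum of the posterior variances of the $\theta_i$.

**Theorem 3.2.** *For $x\in\mathcal E$, every exchangeable $\pi$ and every $u\ge0$, with $T=T(\pi)$:*

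(a) $|\delta^\pi-\hat\delta|^2+|\delta^\pi-\delta^{G_0}|^2\le C\Lambda T$;

(b) $|V^\pi-\hat V|\le C\Psi(T)$;

(c) $P^\pi\big(\,\big||\theta-\hat\delta|^2-\hat V\big|>C\Psi(T+u)\ \big|\ x\big)\le4e^{-u}$.

*Moreover,*

(d) $\big||\theta^0-\hat\delta|^2-\hat V\big|\le C\Psi(L)$ *with probability at least* $1-5/p$.

*Proof.* (a) Since $m_0\le\hat m$, (3.3) and Jensen's inequality give $\langle v,\delta^\pi-\delta^{G_0}\rangle\le C(T+\Lambda|v|^2)$. Optimizing over $v$ gives $|\delta^\pi-\delta^{G_0}|^2\le C\Lambda T$. For $\pi=\hat G^p$ this reads $|\hat\delta-\delta^{G_0}|^2\le C\Lambda L$, and (a) follows.

We may now recenter (3.3) at $\hat\delta$. Together with (3.4) this gives, for $|r|\le1/4$,

$$E^\pi[e^{\langle v,\theta-\hat\delta\rangle}|x]\le e^{C(T+\Lambda|v|^2)},\qquad E^\pi[e^{r(|\theta-x|^2-p)}|x]\le e^{CT+2pr^2}.\tag{3.8}$$

(b) Convolving $\hat G$ with a normal distribution cannot increase the likelihood, so $\sum_if_{\hat G}''(x_i)/f_{\hat G}(x_i)\le0$. This says that $E[|\theta-x|^2|x]\le p$ under $\hat G^p$. Hence $|\hat\delta-x|^2\le p$.

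By (3.8) and Jensen's inequality, $E^\pi[|\theta-x|^2|x]$ is within $C(\sqrt{pT}+T)$ of $p$. Now use $V^\pi=E^\pi[|\theta-x|^2|x]-|\delta^\pi-x|^2$ and (a).

(c) We have

$$|\theta-\hat\delta|^2-\hat V=(|\theta-x|^2-p)-2\langle\hat\delta-x,\ \theta-\hat\delta\rangle .$$

Apply Chernoff's bound to both tails of each term, using (3.8) and $|\hat\delta-x|^2\le p$.

(d) The event in question is unchanged when $\theta^0$ and $X$ are permuted together. So its probability may be computed with $\theta$ drawn from $q=q_{\theta^0}$. Then $X$ has density $m(\cdot|q)$, and still $P(X\in\mathcal E)\ge1-3/p$.

By Markov's inequality, $m_0(X)\le p\,m(X|q)$ with probability at least $1-1/p$. On $\mathcal E$, (3.3) with $v=0$ gives

$$\hat m\le e^{CL}m_0 .\tag{3.9}$$

Thus $T(q)\le CL$ on the intersection of these events. Apply (c) with $u=\log(4p)$. ∎

### 3.4 Robustness, Credible Balls and the ML-II Prior

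Let $\pi_{DP}$ be the hierarchical prior under which the $\theta_i$ are i.i.d. from $G$, and $G$ is a Dirichlet process (Ferguson (1973)) whose parameter is the standard Cauchy distribution. This prior does not involve $R$. Following Berger and Berliner, call a set *$\Gamma$-credible at level $1-\alpha$* if its posterior probability is at least $1-\alpha$ for every $\pi\in\Gamma$.

**Corollary 3.1.** *Let $\pi_0=\pi_{DP}$, $\varepsilon\le1-1/p$ and $x\in\mathcal E$.*

(a) *For all $\pi\in\Gamma$, $|\delta^\pi-\hat\delta|^2\le C\Lambda L$ and $|V^\pi-\hat V|\le C\Psi(L)$. In particular,*

$$D^2\le C\,R\,(\log p)^{5/2}(\log\log p)^2 .$$

(b) *For $1/p\le\alpha\le1/2$, the ball with center $\hat\delta$ and squared radius $\hat V+C\Psi(L)$ is $\Gamma$-credible at level $1-\alpha$. Any ball with posterior probability at least $1/2$ under even one $\pi\in\Gamma$ has squared radius at least $\hat V-C\Psi(L)$.*

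*Proof.* Let $G^*=\sum_{j=1}^J\omega_j[u_j]$, with distinct atoms, approximate $G_0$ as in Lemma 3.2. The intervals $U_j=[u_j,u_j+p^{-9})$ are disjoint and have Cauchy masses $\alpha_j\ge p^{-12}$. For a labelling $z\in\{1,\dots,J\}^p$ with counts $n_j$,

$$\pi_0(\theta_i\in U_{z_i}\text{ for all }i)=\frac{\prod_j\alpha_j(\alpha_j+1)\cdots(\alpha_j+n_j-1)}{p!}\ge p^{-13J}\,\frac{\prod_jn_j!}{p!}\ge p^{-13J}\prod_j\omega_j^{n_j}.$$

The last step holds because a multinomial probability is at most one. Summing over $z$ and using (3.5),

$$m(x|\pi_0)\ge p^{-13J}\prod_i\{f_0(x_i)-2p^{-8}\}\ge e^{-CL}m_0(x).$$

With (3.9), this gives $T(\pi)\le CL$ on $\Gamma$. Theorem 3.2 then yields (a) and the first half of (b).

For the second half, consider a ball with center $z$. Let $n$ be a unit vector along a line through $\hat\delta$ and $z$. Then

$$|\theta-z|^2\ge|\theta-\hat\delta|^2-\langle n,\theta-\hat\delta\rangle^2 .$$

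By (3.8) and Theorem 3.2(c), the right side is at least $\hat V-C\Psi(L)$ with posterior probability at least $3/4$. ∎

**Corollary 3.2.** *Let $\pi_0$ be any exchangeable prior, $1/p\le\varepsilon\le1$ and $x\in\mathcal E$. Suppose $\hat\pi\in\Gamma$ maximizes $m(x|\pi)$ over $\Gamma$, or comes within a factor $p$ of the supremum. Then*

$$|\delta^{\hat\pi}-\delta^{G_0}|^2\le C\Lambda L,\qquad|V^{\hat\pi}-\hat V|\le C\Psi(L).$$

*Proof.* Since $\hat G^p\in\mathcal Q$, we have $m(x|\hat\pi)\ge\varepsilon\hat m/p$. So $T(\hat\pi)\le L+2\ell$. ∎

*Comments.*

1. For $R\le p^{1-\eta}$ we have $\Psi(L)=o(p)$. By Theorem 3.2(d), $\hat V$ is then within $o(p)$ of the loss actually incurred by $\hat\delta$. Thus the average ML-II posterior variance is asymptotically correct, and the collapse seen with arbitrary contaminations does not occur.

2. The centers $\hat\delta$ and $\hat V$ come from one concave maximization over $G$. No permanent or posterior range has to be computed.

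## 4. Limits to Robustness

In this section $\pi_0$ is any prior on $\mathbb R^p$, exchangeable or not. Take $q=[M]^p$ in (1.4) and let $M\to\infty$. This shows that $\delta^{\pi_0}$ lies in the closure of the posterior range. Hence, for every permitted contamination $q$,

$$D\ge(1-\lambda)\,|\delta^q-\delta^{\pi_0}| .\tag{4.1}$$

### 4.1 Exchangeable Contaminations

The factor $L$ arises because no base prior can anticipate every marginal distribution. The factor $\Lambda$ arises because, between two clusters of means, a small change in the marginal density can oscillate rapidly. The following lemma supplies the oscillation.

**Lemma 4.1.** *Let $N$ be a large integer and $\zeta=(\log N)/8$. There are $\nu_1,\dots,\nu_N\in(0,1)$ and real $c_1,\dots,c_N$, with $|c_j|\le11^N$, such that $U(y)=\sum_jc_je^{\nu_jy}$ satisfies*

$$|U(y)-\cos\zeta y|\le\tfrac14e^{\pi|y|/8}\quad\text{for all real }y.$$

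*Proof.* The function $\tan2z$ maps the strip $|\operatorname{Re}z|<\pi/8$ conformally onto the unit disc. Define $\nu_j$ by $\tan2\nu_j=z_j=j/(2N)$, and put

$$b(z)=\prod_{j=1}^N\frac{\tan2z-z_j}{1-z_j\tan2z}.$$

Let $r=\tanh2\zeta$, so that $1-r^2\ge e^{-4\zeta}=N^{-1/2}$. At $z=i\zeta$ the $j$th factor has squared modulus

$$1-\frac{(1-r^2)(1-z_j^2)}{1+r^2z_j^2}\le1-\tfrac35N^{-1/2}.$$

Hence $|b(i\zeta)|\le1/4$. By the maximum principle, $|F(i\zeta)|\le\frac14\|F\|_\infty$ for every bounded analytic $F$ on the strip that vanishes at all the $\nu_j$. By the Hahn–Banach theorem there are complex $c_j$ with

$$\Big|F(i\zeta)-\sum_jc_jF(\nu_j)\Big|\le\tfrac14\|F\|_\infty$$

for every bounded analytic $F$.

Take $F$ to be $b$ with its $j$th factor omitted. Then $|c_jF(\nu_j)|\le5/4$, while

$$|F(\nu_j)|\ge\frac{(j-1)!\,(N-j)!}{(2N)^{N-1}}\ge\frac{(N-1)!}{(4N)^{N-1}}\ge(4e)^{1-N}.$$

So $|c_j|\le11^N$. Finally take $F(z)=e^{yz}$, and take real parts. ∎

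**Theorem 4.1.** *Fix $\varepsilon,\eta\in(0,1)$. There is $c_\eta>0$ such that, for every prior $\pi_0$ on $\mathbb R^p$ and every $R$ with $\sqrt{\log p}\le R\le p^{1-\eta}$, some $\theta^0\in[-R,R]^p$ satisfies*

$$P_{\theta^0}\big(D^2\ge c_\eta\,R\,(\log p)^{5/2}(\log\log p)^2\big)\ge1-o(1).$$

*The $o(1)$ is uniform in $\pi_0$ and $R$. The conclusion holds even if $\mathcal Q$ is reduced to the i.i.d. priors.*

*Proof.* Put $\gamma=\eta/20$, $N=\lfloor\gamma\ell\rfloor$ and $a=\sqrt N$. Then $a\le R/4$. Throughout, $p$ is large in terms of $\eta$ and $\varepsilon$.

*Step 1: a family of priors.* Let $b=1/(\gamma\sqrt\ell)$, $k=\lfloor R/(4b)\rfloor$ and $u_j=R/2+jb$ for $1\le j\le2k$. Put $\beta=e^{-N/2}/(4N)$ and $\kappa=\frac12-N\beta\in[\frac14,\frac12]$. For $\omega\in[0,1]^k$ define a distribution on $[-R,R]$ by

$$G_\omega=\tfrac14[-a]+\tfrac14[a]+\beta\sum_{j=1}^N[a\nu_j]+\frac\kappa k\sum_{j=1}^k\big\{\omega_j[u_{2j-1}]+(1-\omega_j)[u_{2j}]\big\}.$$

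Write $f_\omega=f_{G_\omega}$, and let $P_\omega$ be the law under which the $X_i$ are i.i.d. with this density.

A ball of radius $s\sqrt k$ in $\mathbb R^k$ has volume at most $(5s)^k$. So there is a set $\Omega\subset[0,1]^k$ of $\lceil p^{\gamma k/2}\rceil$ points at mutual distances at least $p^{-\gamma}\sqrt k$. It satisfies $\gamma^2L/10\le\log|\Omega|\le L$.

For distinct $\omega,\omega'\in\Omega$, put $g=f_\omega-f_{\omega'}$. Plancherel's theorem, restricted to frequencies in $[-\pi/b,\pi/b]$, gives

$$\|g\|_2^2\ge\frac{e^{-\pi^2/b^2}}b\cdot\frac{2\kappa^2|\omega-\omega'|^2}{k^2}\ge\frac{p^{-3\gamma}}{8kb}.$$

Also $\|g\|_\infty\le2/(kb)$. Hence $\|g\|_1\ge p^{-3\gamma}/16$, and the squared Hellinger distance is at least $cp^{-6\gamma}$.

*Step 2: the base prior misses one of them.* This step is the usual redundancy argument of universal coding; see Merhav and Feder (1995). Let $A_\omega$ be the set of $x$ for which $\omega$ uniquely maximizes $m(x|G_\omega^p)$ over $\Omega$. The Hellinger bound on testing errors gives

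$$P_\omega(A_\omega^c)\le\exp(L-cp^{1-6\gamma})\to0 .$$

The $A_\omega$ are disjoint, so some $\omega$ has $\int_{A_\omega}m(x|\pi_0)\,dx\le1/|\Omega|$. Fix this $\omega$. By Markov's inequality, with $P_\omega$-probability $1-o(1)$,

$$m(X|\pi_0)\le|\Omega|^{-1/2}\,m(X|G_\omega^p)\le e^{-\gamma^2L/20}\,m(X|G_\omega^p).\tag{4.2}$$

*Step 3: a second prior that fits almost as well.* We have

$$f_\omega(y)\ge\tfrac12e^{-N/2}\phi(y)\cosh ay\ \text{ for all }y,\qquad f_\omega\le Ce^{-N/2}\ \text{ on }J=[-1/a,1/a].\tag{4.3}$$

Let $\gamma'\in(0,1)$ be a small constant, and define $\tau>0$ by $p\tau^2e^{-N/2}/a=\gamma'L$. Then $\tau\le p^{-\eta/3}$. Add to $G_\omega$ the signed measure

$$\tau e^{-N/2}\sum_jc_je^{N\nu_j^2/2}[a\nu_j].$$

The sum is nonnegative, because $4N\tau(11\sqrt e)^N\le4Np^{3\gamma-\eta/3}\le1$. Let $F$ be its normalization. Then

$$f_F=f_\omega\,\frac{1+h}{1+\int hf_\omega},\qquad h(y)=\frac{\tau e^{-N/2}\phi(y)U(ay)}{f_\omega(y)}.$$

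Lemma 4.1 gives $|U(y)|\le2e^{\pi|y|/8}$. Since $\pi/4<1$, (4.3) yields

$$|h|\le8\tau,\qquad p\int h^2f_\omega\le Cp\tau^2e^{-N/2}/a=C\gamma'L .$$

Under $P_\omega$, the mean and variance of $\log\{m(X|G_\omega^p)/m(X|F^p)\}$ are therefore at most $C\gamma'L$. Choose $\gamma'$ so that this bound is at most $\gamma^2L/50$.

By Chebyshev's inequality and (4.2), with probability $1-o(1)$ both $m(X|G_\omega^p)$ and $m(X|F^p)$ exceed $m(X|\pi_0)/\varepsilon$. Then $\lambda\le1/2$ for both contaminations, and (4.1) gives

$$|\delta^F-\delta^{G_\omega}|\le4D.\tag{4.4}$$

*Step 4: the two posterior means differ.* Put $\chi=\log(1+h)$. The $i$th coordinate of $\delta^F-\delta^{G_\omega}$ is $\chi'(X_i)$.

At the successive multiples of $\pi/(a\zeta)$ in $J$, the function $U(ay)$ is alternately at least $1/2$ and at most $-1/2$. By (4.3), $\chi$ is alternately at least $c\tau$ and at most $-c\tau$ there. So $\int_J|\chi'|\ge c\tau\zeta$, and hence $\int_J\chi'^2\ge ca\tau^2\zeta^2$. Therefore

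$$E_\omega\sum_i\chi'(X_i)^21_J(X_i)\ge c\,p\,e^{-N/2}a\tau^2\zeta^2=c\gamma'N\zeta^2L\ge c\gamma\gamma'\Lambda L .$$

On $J$, (4.3) and the bounds $|f_\omega'|\le1$ and $|c_j|\le11^N$ give $|\chi'|\le C\tau aNe^{3N}\le1$. So the variance of this sum is at most its mean, and the sum exceeds half its mean with probability $1-o(1)$.

With (4.4), this gives $D^2\ge c_\eta\Lambda L$ with $P_\omega$-probability $1-o(1)$. Since $P_\omega$ is a mixture of the laws $P_{\theta^0}$ with $\theta^0\in[-R,R]^p$, the same holds for some such $\theta^0$. ∎

### 4.2 Arbitrary Contaminations

**Theorem 4.2.** *Let $\mathcal Q$ be the class of all distributions on $\mathbb R^p$, and let $0<\varepsilon<1$. For every $\pi_0$ and every $\theta^0$, $D^2\ge\varepsilon^2p/4$ with probability at least $1-2e^{-cp}$.*

*Proof.* Let $\phi_p$ be the standard normal density on $\mathbb R^p$. By Markov's inequality and a chi-square tail bound, with the stated probability

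$$m(X|\pi_0)\le e^{p/8}\phi_p(X-\theta^0)\quad\text{and}\quad|X-\theta^0|^2\ge p/2 .$$

Then every $t$ with $|t-X|^2\le p/4$ has $\phi_p(X-t)\ge m(X|\pi_0)$. So the contamination $[t]$ has $1-\lambda\ge\varepsilon$. One such $t$ is at distance at least $\sqrt p/2$ from $\delta^{\pi_0}$. Apply (4.1). ∎

## 5. Conclusions

For normal means in the range considered, three conclusions follow.

**I. Robustness.** Bayesians with exchangeable priors agree on the vector of estimates, on its total error and on a credible ball, within the bounds of Corollary 3.1. It is enough that each gives weight $1/p$ to the Dirichlet process prior. Their common answer is the nonparametric empirical Bayes answer.

**II. The role of independence.** In the worst case, protection against all exchangeable contaminations costs only a constant factor more than protection against i.i.d. contaminations. Giving up symmetry raises the squared diameter to at least order $p$.

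**III. The ML-II prior.** With exchangeable contaminations, its posterior mean is close to the oracle and its average posterior variance is asymptotically correct. This holds for every exchangeable base prior.

Some questions remain. For fixed $R$, the upper bounds apply with $\sqrt{\log p}$ in place of $R$, but we do not claim that they are then sharp. The constants have not been evaluated. Outside the normal model we have proved convergence without a rate, and Theorem 2.1 is the natural starting point for obtaining one.
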